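# Strongly Consistent Detection with Few Revisions

Claude

*Autonomous unpublished manuscript*

**Abstract** A strongly consistent test eventually finds the nominal distribution closest in total variation to the true one, but the time of its last error has no distribution-free bound. We ask how many times it must revise its decision. For two nominal distributions, the optimal approximation factor with $r$ revisions is the root of $c^r(c-1)=2$. For $k$ nominal distributions there is a transition at the factor 2. The factor $2+\epsilon$ costs only $O(\log\log(1/\epsilon))$ revisions, however large $k$ is, while every factor in $(1,2]$ costs a number linear in $k$. Both orders are optimal.

## 1 Hypotheses Defined by Two Nominal Distributions

Fix $k\ge2$ distinct nominal distributions $\nu_0,\dots,\nu_{k-1}$ on $\mathbb R^d$, and write $V(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$ for the total variation distance. The observations $X_1,X_2,\dots$ are i.i.d. with an arbitrary unknown distribution $\mu$. Given $c\ge1$, call an index $i$ *good* if

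$$V(\mu,\nu_i)\le c\min_jV(\mu,\nu_j),$$

and *bad* otherwise. A rule $T_n=T_n(X_1,\dots,X_n)$ is *strongly $c$-consistent* if, for every $\mu$, almost surely (a.s.) $T_n$ is good for all large $n$. For $k=2$ this is a strongly consistent test, in the spirit of Dembo and Peres [6], for the hypotheses

$$H_j^c=\{\mu: cV(\mu,\nu_j)<V(\mu,\nu_{1-j})\},\qquad j=0,1.$$

Two extreme cases are understood. For $c>3$ a reliable decision can be made once and for all, at a sample size that does not depend on $\mu$ (Yatracos [16], Devroye and Lugosi [7]). The constant 3 cannot be lowered (Bousquet et al. [4]). For $c=1$ we get the half spaces of Györfi and Walk [9], who constructed a strongly consistent test and observed that no uniformly consistent test exists.

In between, one cannot say when the decision will settle, but one may still be able to say how often it will change. Let

$$N(n_0)=\#\{n>n_0:T_n\ne T_{n-1}\}$$

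be the number of *revisions* after time $n_0$. Define $R(c;\nu_0,\dots,\nu_{k-1})$ as the smallest $r$ with the following property: for each $\alpha>0$ there are a strongly $c$-consistent rule and an $n_0$ such that

$$\sup_\mu\mathbb P_\mu\{N(n_0)>r\}\le\alpha .$$

If there is no such $r$, put $R=\infty$. Let $R_k(c)$ be the supremum of $R$ over all families of at most $k$ nominal distributions. This section treats $R_2$, and Sect. 2 treats $R_k$. The tools are developed for general $k$.

Let $\mathcal P_n$ be nested finite partitions of $\mathbb R^d$ that generate the Borel sets. Assume that their cells have positive Lebesgue measure and that $|\mathcal P_n|/n\to0$. With $\mu_n$ the empirical measure, we use the statistics of [9],

$$L_{n,i}=\sum_{A\in\mathcal P_n}|\mu_n(A)-\nu_i(A)| .$$

Let $b_n$ be the smallest index minimizing $L_{n,i}$. We say that $i$ is *rejected* at time $n$ if $L_{n,i}>cL_{n,b_n}$. Put $T_n=b_n$ for $n\le n_0$, and afterwards

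$$T_n=\begin{cases}T_{n-1}&\text{if }T_{n-1}\text{ is not rejected at time }n,\\ b_n&\text{otherwise.}\end{cases}\tag{1}$$

For $L_n=\sum_{A\in\mathcal P_n}|\mu_n(A)-\mu(A)|$ and every $\delta>0$, one has

$$\mathbb P\{L_n>\delta\}\le2^{|\mathcal P_n|}e^{-n\delta^2/2}\tag{2}$$

(Beirlant et al. [1], Biau and Györfi [2]). Hence $L_{n,i}\to2V(\mu,\nu_i)$ a.s., and each bad index is rejected at all large times. Thus any rule that never outputs a rejected index, in particular (1), is strongly $c$-consistent.

To count revisions, we compare the statistics with monotone quantities. Let $\lambda$ be the average of the nominal distributions and a standard Gaussian distribution. If $A_n(x)$ is the cell of $\mathcal P_n$ containing $x$, then

$$h_n(x)=\frac{\mu(A_n(x))}{\lambda(A_n(x))},\qquad g_{n,i}(x)=\frac{\nu_i(A_n(x))}{\lambda(A_n(x))}$$

are martingales under $\lambda$. Write $g_i=g_{n_0,i}$, and for $n\ge n_0$ put

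$$D_n(i)=\int|h_n-g_i|\,d\lambda,\qquad v(i,j)=\int|g_i-g_j|\,d\lambda .$$

By Jensen's inequality, $D_n(i)$ is nondecreasing in $n$. Moreover,

$$|D_n(i)-D_n(j)|\le v(i,j)\le D_n(i)+D_n(j).\tag{3}$$

Let $v_*=\min_{i\ne j}V(\nu_i,\nu_j)$.

**Lemma 1** *Let $1<\gamma<c$ and $\alpha>0$. There are $\delta>0$ and $n_0$, not depending on $\mu$, such that $v(i,j)\ge v_*$ for $i\ne j$ and the following holds with probability at least $1-\alpha$. For all $n\ge n_0$, the positive nondecreasing sequence $\rho_n=\min_iD_n(i)+2\delta$ satisfies*

$$D_n(b_n)\le\rho_n,\qquad D_n(i)>\gamma\rho_n+2\delta\quad\text{whenever $i$ is rejected at time $n$.}\tag{4}$$

*Proof* We have $g_{n,i}\to d\nu_i/d\lambda$ in $L_1(\lambda)$, and

$$|L_{n,i}-D_n(i)|\le L_n+\int|g_{n,i}-g_i|\,d\lambda .$$

Given $\delta$, choose $n_0$ so large that $v(i,j)\ge v_*$ for $i\neq j$, and that with probability at least $1-\alpha$ the right-hand side is at most $\delta$ for all $i$ and all $n\ge n_0$. By (2), this choice can be made independently of $\mu$.

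On this event the first part of (4) holds. If $i$ is rejected, then $D_n(i)>c\rho_n-(3c+1)\delta$. Also $i\ne b_n$, so (3) gives $D_n(i)\ge v_*/2-\delta$. Combining these bounds with weights $\gamma/c$ and $1-\gamma/c$, we obtain

$$D_n(i)>\gamma\rho_n-(3c+1)\delta+(1-\gamma/c)(v_*/2-\delta).$$

This exceeds $\gamma\rho_n+2\delta$ if $\delta$ is small enough in terms of $c,\gamma,v_*$. □

All upper bounds below are proved on the event of Lemma 1. There, (3), (4) and monotonicity show that if $n_0\le s<t$ and $b_s$ is rejected at time $t$, then

$$(\gamma-1)\rho_t<v(b_s,b_t)\le D_s(b_s)+D_s(b_t)\le2\rho_t.\tag{5}$$

Taking $\gamma=3$ recovers $R_k(c)=0$ for $c>3$.

For the lower bounds, call a list $\mathcal M_0,\dots,\mathcal M_r$ of nonempty sets of distributions a *chain* if all their members are bounded above by one finite measure $\Lambda$, and each member of $\mathcal M_{t-1}$ is the setwise limit of a sequence from $\mathcal M_t$. Let $\Gamma_t$ be the set of indices that are good for some member of $\mathcal M_t$. The next lemma adapts the flipping argument of Kelly and Mayo-Wilson [12].

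**Lemma 2** *Consider a chain, a strongly $c$-consistent rule, an event $E$ determined by $X_1,\dots,X_{n_0}$, a distribution $\mu'\in\mathcal M_0$, and $\eta>0$. There are $\mu\in\mathcal M_r$ and $n_0<\tau_0<\dots<\tau_r$ such that*

$$\mathbb P_\mu\{E,\ T_{\tau_0}\in\Gamma_0,\dots,T_{\tau_r}\in\Gamma_r\}>\mathbb P_{\mu'}\{E\}-\eta .$$

*In particular, if $\Gamma_{t-1}\cap\Gamma_t=\emptyset$ for $t=1,\dots,r$, then $\sup_\mu\mathbb P_\mu\{N(n_0)\ge r\}=1$, and so $R\ge r$.*

*Proof* If distributions bounded by $\Lambda$ converge setwise, then so do their $n$-fold products. Indeed, the products converge on finite unions of measurable rectangles, and these approximate every Borel set in $\Lambda^n$-measure.

Consistency under $\mu'$ gives $\tau_0$. Suppose that the strict inequality has been obtained up to $\tau_{t-1}$ under a member of $\mathcal M_{t-1}$. The event involves finitely many observations, so the inequality also holds under some member of $\mathcal M_t$. By consistency under that distribution, it survives the additional condition $T_{\tau_t}\in\Gamma_t$ when $\tau_t$ is large. □

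We build chains by the sweeping operation of Chacon and Walsh [5]. The *potential* of a step function $y$ on $[0,1]$ is the convex function

$$U_y(z)=\int_0^1|y(u)-z|\,du,$$

which determines the distribution of $y$. To *sweep* a bounded interval $(a,b)$, take each step of $y$ whose value lies in $(a,b)$ and cut it into $m$ equal pieces. On each piece, replace $y$ by a step function with values $a$ and $b$ and the same mean.

The resulting functions $y_m$ are uniformly bounded, and their integrals over intervals converge to those of $y$. Hence $\int y_m\varphi\to\int y\varphi$ for all integrable $\varphi$. Their common potential equals $U_y$ outside $(a,b)$ and is affine on $[a,b]$. In particular, if $\ell$ is affine with slope in $(-1,1)$, then $\{\ell>U_y\}$ is a bounded interval or is empty, and sweeping it produces the potential $\max\{U_y,\ell\}$.

For $|y|\le K$, let $Q_y$ have the density

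$$\tfrac12\bigl(1+\operatorname{sign}(x)\,y(|x|)/K\bigr),\qquad x\in[-1,1].$$

If $d>1$, let the other coordinates be independent and uniform on $[0,1]$. For a constant $z\in[-K,K]$,

$$V(Q_y,Q_z)=U_y(z)/(2K).\tag{6}$$

Thus potentials $U_0,\dots,U_r$ obtained by successive sweeps give the chain $\mathcal M_t=\{Q_y:U_y=U_t\}$. As nominal distributions we use $Q_z$ for finitely many *nominal points* $z$. The constant $K$ is chosen last, large enough to bound all the values that occur.

**Theorem 1** *Let $c>1$ and let $r\ge0$ be an integer. If $c^r(c-1)>2$, then $R_2(c)\le r$, and the rule (1) achieves this. If $c^r(c-1)<2$, then $R_2(c)>r$.*

*Proof* In the first case, take $1<\gamma<c$ with $\gamma^r(\gamma-1)\ge2$. Suppose that (1) revises at times $n_0<t_1<\dots<t_N$, these being its first $N\geq1$ revisions. The index rejected at $t_j$ is the one selected at $t_{j+1}$, so (4) and monotonicity give $\rho_{t_{j+1}}>\gamma\rho_{t_j}$. Applying (5) at $t_N$ and at $t_1$, we get

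$$\frac{v(0,1)}{\gamma-1}>\rho_{t_N}\ge\gamma^{N-1}\rho_{t_1}\ge\gamma^{N-1}\frac{v(0,1)}2 .\tag{7}$$

Therefore $\gamma^{N-1}(\gamma-1)<2$, and $N\le r$.

In the second case, take $\gamma>c$ with $\gamma^r(\gamma-1)<2$, and use the nominal points $-1$ and $1$. Start from $y=0$, with potential $U_0(z)=|z|$. For $t=1,\dots,r+1$, let $\ell_t$ be the affine function with

$$\ell_t((-1)^t)=\gamma^t,\qquad\ell_t((-1)^{t-1})=\gamma^{t-1}.$$

Its slope has absolute value $\gamma^{t-1}(\gamma-1)/2<1$, so the potentials $U_t=\max\{U_{t-1},\ell_t\}$ give a chain. By induction, $U_t=\ell_t$ at both nominal points. By (6), $\Gamma_1,\dots,\Gamma_{r+1}$ are alternating singletons. The reflection $z\mapsto-z$ gives a second chain with the same $\mathcal M_0$ and with the two indices exchanged.

Now fix any strongly $c$-consistent rule and any $n_0$. Some index $i$ has $\mathbb P_{Q_0}\{T_{n_0}=i\}\ge1/2$. Apply Lemma 2 to $E=\{T_{n_0}=i\}$ and to the chain with $i\notin\Gamma_1$. This yields $\sup_\mu\mathbb P_\mu\{N(n_0)\ge r+1\}\ge1/2$. □

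The critical factors for $r=0,1,2,3,\dots$ revisions are therefore

$$3,\quad 2,\quad 1.6956\ldots,\quad 1.5436\ldots,\quad\dots,$$

and they decrease to 1. Theorem 1 concerns the worst pair, but the need for revisions is not confined to special pairs.

**Theorem 2** *Suppose that $\nu_0\ne\nu_1$ have Lebesgue densities. Then, for $c>1$,*

$$\log_c2-1\le R(c;\nu_0,\nu_1)\le\log_c\frac4{V(\nu_0,\nu_1)} .$$

*For the half spaces, that is, for $c=1$, every strongly consistent test satisfies $\sup_\mu\mathbb P_\mu\{N(n_0)\ge r\}=1$ for all $n_0$ and $r$.*

*Proof* Since $D_n(i)\le2$, (4) and (7) give $2>\gamma\rho_{t_N}\ge\gamma^Nv_*/2$. Letting $\gamma\uparrow c$ proves the upper bound.

Let $f_0,f_1$ be the densities. Put $w=|f_0-f_1|/2$ and $E_j=\{f_j>f_{1-j}\}$. The measure $w\,dx$ on $E_j$ is atomless and has mass $v_*/2$. Hence some map $\xi_j:E_j\to[0,1]$ carries it to $v_*/2$ times Lebesgue measure.

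Let $y_j$ be a step function with mean zero and with values $-1$ and $\beta_j\ge1$. Define $\mu$ by the density

$$\frac{f_0+f_1}2+w\sum_{j=0}^1\mathbb I_{E_j}\,y_j(\xi_j),$$

which is nonnegative and has integral one. Then

$$V(\mu,\nu_j)=\frac{v_*}4\left(\int_0^1|y_j-1|+\int_0^1|y_{1-j}+1|\right)=v_*\frac{\beta_j}{1+\beta_j}.$$

Sweeping $(-1,\beta')$, where $\beta'>\beta_j$, replaces $\beta_j$ by $\beta'$. The swept distributions converge setwise to $\mu$, because for each Borel set $B\subseteq E_j$ the image of $w\mathbb I_B\,dx$ under $\xi_j$ has a bounded density.

Starting from $\beta_0=\beta_1=1$, we can therefore raise either distance from $v_*/2$ towards $v_*$ along a chain, without changing the other one. If $c^r<2$, choose $\gamma>c$ with $\gamma^r<2$. At step $t=1,\dots,r$, let the two distances be $\gamma^tv_*/2$ and $\gamma^{t-1}v_*/2$, in alternating order. The last paragraph of the proof of Theorem 1 gives $R\ge r$, which proves the lower bound. For $c=1$ the length $r$ is arbitrary, and the last assertion follows from Lemma 2 applied to $\mathcal M_1,\dots,\mathcal M_r$. □

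## 2 Hypotheses Defined by Many Nominal Distributions

For factors above 2 we modify (1) so that it returns to its initial decision whenever it can. For $n>n_0$ put

$$T_n=\begin{cases}T_{n-1}&\text{if }T_{n-1}\text{ is not rejected at time }n,\\ T_{n_0}&\text{if }T_{n-1}\text{ is rejected at time }n\text{ and }T_{n_0}\text{ is not},\\ b_n&\text{otherwise.}\end{cases}\tag{8}$$

This rule never outputs a rejected index, so it is strongly $c$-consistent.

Its analysis uses the representation of absolute differences by distribution functions, familiar from energy statistics (Székely and Rizzo [15]). For $n\ge n_0$ define

$$F_n(x,z)=\lambda\{h_n\le z\mid A_{n_0}(x)\},\qquad G_i(x,z)=\mathbb I_{\{g_i(x)\le z\}},$$

$$\Phi_n=\iint F_n(1-F_n)\,dz\,d\lambda .$$

Norms and inner products are taken in $L_2(\lambda\times dz)$, which contains the difference of any two of the functions $F_n,G_i$.

**Lemma 3** *For $n_0\le s\le t$ and all $i,j$,*

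$$v(i,j)=\|G_i-G_j\|^2,\qquad D_t(i)=\Phi_t+\|F_t-G_i\|^2,\tag{9}$$

$$\|F_t-F_s\|^2\le\Phi_t-\Phi_s,\tag{10}$$

$$D_t(i)\le D_{n_0}(i)+2\Phi_t.\tag{11}$$

*In particular, $\Phi_t$ is nondecreasing and $\Phi_t\le\rho_t$.*

*Proof* For independent bounded random variables $Y,Y'$ with distribution functions $F,G$,

$$\mathbb E|Y-Y'|=\int(F+G-2FG)=\int F(1-F)+\int G(1-G)+\int(F-G)^2 .$$

Applying this within each cell of $\mathcal P_{n_0}$, where the $g_i$ are constant, gives (9).

Draw a cell of $\mathcal P_{n_0}$ according to $\lambda$, and then draw $Z,Z'$ independently from $\lambda$ conditioned on that cell. Jensen's inequality, conditionally on $Z$ and $A_s(Z')$, gives

$$\Phi_s+\Phi_t+\|F_t-F_s\|^2=\mathbb E|h_t(Z)-h_s(Z')|\le\mathbb E|h_t(Z)-h_t(Z')|=2\Phi_t .$$

This is (10). For $s=n_0$ we have $h_s(Z')=h_s(Z)$, so $\int|h_t-h_{n_0}|\,d\lambda\le2\Phi_t$, and (11) follows. □

**Theorem 3** *For $0<\epsilon\le1$ and every $k\ge2$,*

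$$\min\left\{k-1,\left\lfloor\log_2\log_8\frac4\epsilon\right\rfloor\right\}\le R_k(2+\epsilon)\le34+2\log_2\log_2\frac2\epsilon .$$

*The upper bound is achieved by the rule (8). In contrast, $R_k(2)\ge k-1$.*

*Proof* Apply Lemma 1 with $\gamma=2+\epsilon/2$, and put $\rho=\rho_{n_0}$. Call a revision at time $s>n_0$ *forward* if $T_{n_0}$ is rejected at time $s$, so that $T_s=b_s$. Every other revision is a return to $T_{n_0}$. The first revision is forward, and so is the one after each return. Hence the total number of revisions is at most twice the number of forward ones.

Let $s_1<\dots<s_J$ be the first $J$ forward times, and put $x_j=\rho_{s_j}/\rho$. At $s=s_j$, (4) and (11) give

$$\gamma\rho_s<D_s(T_{n_0})\le\rho+2\Phi_s\le\rho+2\rho_s .$$

Consequently,

$$x_j<2/\epsilon,\qquad\Phi_s>\rho_s-\rho/2\ge\rho/2.\tag{12}$$

Let $j<J$, and let $t\le s_{j+1}$ be the next revision after $s=s_j$. Put $i=b_s$ and $l=b_t$. Since $i$ is rejected at time $t$, (5) gives $\rho_t<v(i,l)\le2\rho_t$. We derive two growth estimates.

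First, (4) implies $D_s(i)-D_s(l)\le2\delta$ and $D_t(i)-D_t(l)>\rho_t+2\delta$. Subtracting and using (9) and (10), we get

$$\rho_t<2\langle F_t-F_s,G_l-G_i\rangle\le2\sqrt{(\Phi_t-\Phi_s)\,2\rho_t}.$$

Thus $\Phi_t-\Phi_s>\rho_t/8\ge\Phi_t/8$, and so $\Phi_{s_{j+1}}\ge\frac87\Phi_{s_j}$. If $J\ge17$, then (12) yields

$$x_{17}\ge\tfrac12(8/7)^{16}>4.\tag{13}$$

Second, by (9) and (12),

$$\sqrt{\rho_t}<\|G_i-G_l\|\le\|F_s-G_i\|+\|F_s-G_l\|\le\sqrt{\rho/2}+\sqrt{\rho_t-\rho_s+\rho/2}.$$

Moving $\sqrt{\rho/2}$ to the left and squaring gives $\rho_s^2<2\rho\rho_t$. Hence

$$x_{j+1}/2>(x_j/2)^2.\tag{14}$$

If $J\ge17$, then (12)–(14) imply $2^{2^{J-17}}<x_J/2<1/\epsilon$. In every case $J\le17+\log_2\log_2(2/\epsilon)$, which proves the upper bound.

For the lower bounds we also allow $\epsilon=0$. Put $a_t=8^{2^t-1}$, so that $a_0=1$ and $a_{t+1}=8a_t^2$, and let $z_t=(-1)^ta_t$. Take any $1\le r\le k-1$ with $\epsilon a_r\le1/2$, and use $z_0,\dots,z_r$ as nominal points.

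For $0\le t\le r$, let $U_t$ be the potential of a step function with mean zero and values $z_t,z_{t+1}$. Sweeping the interval between $z_{t+1}$ and $z_{t+2}$ turns $U_t$ into $U_{t+1}$, so we have a chain. The minimum of $U_t$ is $U_t(z_t)=a_t$. If $|z|\ge1$ and $z$ has the sign opposite to that of $z_t$, then by convexity

$$U_t(z)\ge U_t((-1)^{t+1})=2a_t+1-\frac{2a_t^2+2a_t}{a_t+a_{t+1}}>2a_t+\frac12\ge(2+\epsilon)a_t .$$

Therefore all good points at step $t$ have sign $(-1)^t$, and Lemma 2 gives $R_k(2+\epsilon)\ge r$. The condition $\epsilon a_r\le1/2$ is void for $\epsilon=0$, and otherwise it says that $r\le\log_2\log_8(4/\epsilon)$. □

For smaller factors the simpler rule (1) is optimal up to a constant, and it is asymptotically exact as $c\downarrow1$.

**Theorem 4** *For $1<q<c$, the rule (1) achieves*

$$R_k(c)\le(k-1)\left\lceil\log_q\frac{4c}{c-q}\right\rceil .$$

*For $1<c<2$,*

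$$R_k(c)\ge(k-1)\left\lceil\log_c\frac1{c-1}\right\rceil .$$

*Proof* Put $M=\lceil\log_q(4c/(c-q))\rceil$. Choose $\gamma\in(q,c)$ so close to $c$ that $q^M\ge4q/(\gamma-q)$. Let $t_0=n_0$, let $t_1<t_2<\dots$ be the subsequent revision times, and write $i_p=T_{t_p}=b_{t_p}$. For $p<p'$, apply (3) at the times $t_{p+1}$ and $t_p$. With (4) and monotonicity, this gives

$$\gamma\rho_{t_{p+1}}-\rho_{t_{p'}}<v(i_p,i_{p'})\le2\rho_{t_{p'}}.\tag{15}$$

Represent the $p$th revision by an edge between $i_{p-1}$ and $i_p$, and give this edge the level $j\in\mathbb Z$ for which $q^j\le\rho_{t_p}<q^{j+1}$. The edges of level $j$ are consecutive. By (15), any two positions on the walk they form are at a $v$-distance strictly between $(\gamma-q)q^j$ and $2q^{j+1}$. In particular, this walk is a simple path.

We claim that the edges whose levels lie in one residue class modulo $M$ form a forest. Suppose that they contain a cycle, possibly of length two, and let $j$ be its highest level. The cycle cannot consist only of edges of level $j$. Hence two distinct vertices of the path of level $j$ are connected through paths of levels $j-M,j-2M,\dots$. The diameter of a connected union of paths is at most the sum of their diameters. Since $q^M\ge4$, the two vertices are at distance at most

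$$\sum_{m\ge1}2q^{j+1-mM}\le4q^{j+1-M}\le(\gamma-q)q^j,$$

a contradiction. Each of the $M$ residue classes therefore has at most $k-1$ edges, which proves the upper bound.

For the lower bound, put $r=\lceil\log_c(1/(c-1))\rceil$ and choose $\gamma>c$ with $\gamma^{r-1}(\gamma-1)<1$. For $t=1,\dots,r$, let $\ell_t$ be affine, with $(\ell_t(0),\ell_t(1))=(\gamma^t,\gamma^{t-1})$ for odd $t$, and with the two values exchanged for even $t$. All the slopes lie in $(-1,1)$. The functions

$$W_t(z)=\max\{|z|,\ell_1(z),\dots,\ell_t(z)\},\qquad 0\le t\le r,$$

satisfy $W_t(1)>cW_t(0)$ for even $t$, and $W_t(0)>cW_t(1)$ for odd $t$.

Start with the nominal point 0 and the potential $|z|$. Suppose that we have finitely many nominal points and a chain, ending in a potential $U$, whose consecutive good sets are disjoint. Add a nominal point $w>0$, and continue the chain with

$$U_t(z)=\max\{U(z),w\ell_1(z/w),\dots,w\ell_t(z/w)\},\qquad 1\le t\le r,$$

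where $U_0=U$. As $w\to\infty$, we have $U_t(w)/w\to W_t(1)$, and $U_t(z)/w\to W_t(0)$ for each old nominal point $z$.

So for large $w$ the new point is bad for even $t$, and all the old points are bad for odd $t$. The new point is also bad throughout the earlier part of the chain, because potentials tend to infinity. Points that were bad there remain bad. Consecutive good sets are thus still disjoint, and the chain is longer by $r$. After $k-1$ additions, Lemma 2 completes the proof. □

Combining Theorems 1, 3 and 4, the last with $q=\sqrt c$, we obtain up to absolute constants

$$R_k(c)\asymp\begin{cases}\dfrac k{c-1}\log\dfrac2{c-1},&1<c\le2,\\[3mm]\min\left\{k,\ \log\log\dfrac{16}{c-2}\right\},&2<c<3,\end{cases}$$

while $R_k(c)=0$ for $c>3$. For $c=1+\epsilon$, the choice $q=c-\epsilon/\log(1/\epsilon)$ shows that, uniformly in $k$,

$$R_k(1+\epsilon)=(1+o(1))\,(k-1)\,\frac{\log(1/\epsilon)}\epsilon\qquad(\epsilon\downarrow0).$$

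## 3 Discussion

### 3.1 Approximation Factors

The literature on hypothesis selection concerns a single decision at a fixed sample size. The optimal factor is then 3 if a nominal distribution must be returned, and 2 if any distribution may be returned (see [4, 7, 16] and Mahalanabis and Štefankovič [13]). Later work improves the sample size and the running time at these factors (Bousquet et al. [3], Kale et al. [11], Zou [17]).

Theorem 1 contains the barrier 3 as the case $r=0$, and it connects that barrier to the factor 1 of [9]. By Theorem 3, the optimal factor for arbitrary finite families with $r$ revisions is $2+2^{-2^{\Theta(r)}}$. Thus rules that return only nominal distributions approach the factor 2 doubly exponentially fast in $r$, but no bounded number of revisions reaches it.

### 3.2 Changes of Decision

Counting changes of decision goes back to Putnam [14]. Kelly and Mayo-Wilson [12] showed that consistent methods of causal discovery can be forced to flip arbitrarily often. Genin and Kelly [8] study the underlying topology.

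A rule of the form (1) is known in control theory as scale-independent hysteresis switching (Hespanha et al. [10]), and the geometric growth used in (7) is the standard argument there. That argument gives a count proportional to $k$ times the logarithmic range of the scores. Theorem 4 removes the dependence on the range, and Theorem 3 removes the dependence on $k$ as well.

### 3.3 Infinite Families

The upper bound of Theorem 3 can be applied to a finite $\eta$-net of any family $\mathcal N$ that is totally bounded in total variation. The selected distribution is then a.s. eventually within

$$(2+\epsilon)\Bigl(\inf_{\nu\in\mathcal N}V(\mu,\nu)+\eta\Bigr)$$

of $\mu$. The bound on the number of revisions depends on neither $\mathcal N$ nor $\eta$, although $n_0$ does.

### 3.4 Open Problems

1. Theorem 1 identifies the critical factors, but leaves open whether $r$ revisions suffice when $c^r(c-1)=2$ exactly.
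2. In Theorem 3, the coefficient of $\log_2\log_2(1/\epsilon)$ for unrestricted $k$ lies between 1 and 2. What is its value?
3. Our $n_0$ depends on how well the partitions resolve the nominal distributions. For fixed $\epsilon$, $\alpha$ and $v_*$, can the upper bound of Theorem 3 be achieved with $n_0=O(\log k)$?

### 3.5 Sequential Tests

Choosing the time of the initial decision from the data does not help. Suppose that $n_0$ is replaced by a stopping time $\tau$ that is a.s. finite under every $\mu$. Take $n_0$ so large that $\mathbb P_{\mu'}\{\tau\le n_0\}$ is close to one, and intersect the event $E$ in Lemma 2 with $\{\tau\le n_0\}$. All the lower bounds then follow as before.

Györfi and Walk [9] distinguish strongly consistent tests from sequential tests with power one. For their half spaces, with nominal distributions that have densities, there is no test with power one at any level below one. Indeed, the proof of Theorem 2 gives a member of $H_1^1$ that is the setwise limit of a sequence in $H_0^1$ bounded by a finite measure. Under the limit, a test with power one rejects $H_0^1$ before some fixed time with probability as close to one as we wish. By the first step in the proof of Lemma 2, it then does so under some member of $H_0^1$ too.
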